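# Learning Gaussians with imperfect advice in few rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm that learns a Gaussian from advice of unknown quality must decide from the data how many samples to draw. We ask how many rounds of sampling this takes. The overhead of an algorithm is the largest factor, over all values of the $\ell_1$ advice error, by which its sample complexity exceeds the fully sequential optimum.

With $r$ rounds in dimension $d$, the optimal overhead is $\tilde\Theta(d^{1/(2r)})$ for advice on the mean. For advice on the covariance it is $\tilde\Theta(d^{1/(2^r-1)})$ at constant accuracy. Constant overhead takes $\Theta(\log d/\log\log d)$ rounds in the first case, but only $(1+o(1))\log_2\log d$ rounds in the second. More generally, we determine, up to logarithmic factors, every dependence of sample complexity on advice error that $r$ rounds can achieve. All our algorithms run in polynomial time.

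## 1 Introduction

Learning a $d$-dimensional Gaussian to total variation (TV) distance $\varepsilon$ takes $\Theta(d/\varepsilon^2)$ samples when only the mean is unknown, and $\Theta(d^2/\varepsilon^2)$ samples when the covariance is unknown. Bhattacharyya, Choo, George John and Gouleakis [BCGG25a] showed that a prediction of the parameters can reduce these costs polynomially, even if its quality is not known in advance. They later extended the approach to product distributions [BCGG25b].

Their algorithms visit the data source twice. A pilot sample is used to assess the advice, and the assessment fixes the size of the main sample. This is attractive whenever each visit is a separate survey or experiment.

In low dimension, a few visits are known to be enough. Stein's two-stage procedure [Ste45] estimates a normal mean to prescribed accuracy when the variance is unknown, and Hall's three-stage procedure [Hal81] is essentially as efficient as fully sequential sampling. In high dimension, stopping rules that adapt to unknown structure have been built by repeatedly estimating and then checking the estimate [CEGN15]. To our knowledge, it has not been asked how much repetition is necessary.

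> **Gaussian Learning with Advice in $r$ Rounds.** A learner receives advice and draws at most $r$ batches of samples. The size of each batch may depend on the earlier batches and on random coins. Whatever the advice, the output must be within TV distance $\varepsilon$ of the truth with probability at least $2/3$. How can the number of samples depend on the error of the advice?

### 1.1 Our main results

We study the two settings of [BCGG25a]. For matrices, $\|\cdot\|_1$ is the entrywise $\ell_1$ norm.

| Setting | Distribution | Advice error | $D$ |
|---|---|---|---|
| Identity covariance | $N(\mu,I)$ | $\lVert\mu-\tilde\mu\rVert_1$ | $d$ |
| General covariance | $N(0,\Sigma)$, $\Sigma\succ0$ | $\lVert\tilde\Sigma^{-1/2}\Sigma\tilde\Sigma^{-1/2}-I\rVert_1$ | $d^2$ |

For a learner $\mathcal A$, let $\mathrm{cost}_{\mathcal A}(\Delta)$ be the supremum of its expected number of samples over instances with advice error at most $\Delta$. Let $\mathrm{OPT}(\Delta)$ be the infimum of this quantity over all learners, with any number of rounds. The **overhead** of $\mathcal A$ is
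$$\sup_{\Delta\ge0}\ \mathrm{cost}_{\mathcal A}(\Delta)/\mathrm{OPT}(\Delta).$$

Throughout, $d$ and $1/\varepsilon$ exceed a sufficiently large absolute constant. Tildes hide a fixed power of $\log d$, uniformly in $r$ and $\varepsilon$.

**Theorem 1.** *In the identity covariance setting, the optimal overhead of an $r$-round learner is $O(d^{1/(2r)})$ and $\tilde\Omega(d^{1/(2r)})$. Overhead $O(1)$ is achievable in $O(\log d/\log\log d)$ rounds. Even polylogarithmic overhead requires $\Omega(\log d/\log\log d)$ rounds.*

**Theorem 2.** *In the general covariance setting, the optimal overhead of an $r$-round learner is $\tilde\Theta(\rho_r)$, where*
$$\rho_r=\min_{k\in\{0,\dots,r-1\}}\left(d\,\varepsilon^{2-2^{k+1}}\right)^{1/(2^k(r+1-k)-1)}.$$
*For fixed $\varepsilon$, this is $\tilde\Theta(d^{1/(2^r-1)})$, and overhead $O_\varepsilon(1)$ is achievable in $\log_2\log d+O(\log\log\log d)$ rounds. Even polylogarithmic overhead requires $\log_2\log d-O(\log\log\log d)$ rounds.*

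At constant accuracy, the problem with more parameters therefore needs exponentially fewer rounds. The advantage disappears at high accuracy, since $\rho_r=d^{1/r}$ for $\varepsilon\le d^{-1/2}$.

For comparison, the bound of [BCGG25a] for the mean gives overhead $\tilde O(d^{2/5})$ at the best value of its tuning parameter. The two-round optimum is $\tilde\Theta(d^{1/4})$. The bound stated there for the covariance gives $\tilde O(d^{1/3})$ at fixed $\varepsilon$. Theorem 2 shows that this is optimal for two rounds, and that a third round gives $\tilde\Theta(d^{1/7})$.

The lower bounds follow from a description of all achievable cost functions. Put
$$T(\Delta)=\varepsilon^{-2}\min\{D,\ \sqrt D+\Delta^2/\varepsilon^2\}.$$
An *$r$-grid* is a sequence $0=\Delta_0\le\Delta_1\le\dots\le\Delta_r=\infty$. Given a grid, $\Delta^+$ is the smallest grid point strictly larger than $\Delta$.

**Theorem 3.** *In both settings:*

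1. *For every $r$-grid, some $r$-round learner has $\mathrm{cost}(\Delta)=\tilde O(\mathrm{OPT}(\Delta)+T(\Delta^+))$ for all $\Delta$.*
2. *For every $r$-round learner, there is an $r$-grid such that $\mathrm{cost}(\Delta)=\Omega\big((\mathrm{OPT}(\Delta)+T(\Delta^+))/\log^6d\big)$ for all $\Delta$.*

For the mean we will see that $\mathrm{OPT}=\tilde\Theta(T)$, so the best cost functions are staircases with $r$ steps. In particular, up to logarithmic factors, a two-round learner can do no better than to fix one threshold in advance and pay the advice-free price above it.

### 1.2 Technical overview

**Approach for the upper bounds.** We separate *certifying* that a sample budget will suffice from *spending* that budget. When certifying is cheaper, a learner can rule out budgets far beyond the number of samples it has drawn.

For the mean, we certify approximate $s$-sparsity with about $s/\varepsilon^2$ samples when $s\ge\sqrt d$, while learning costs a further factor $\log(ed/s)$. Each round can therefore look a logarithmic factor ahead. Our statistic is a simple relative of the sparsity tests of Carpentier and Verzelen [CV19].

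For the covariance, advice error $\Delta$ permits about $\Delta$ nearly degenerate coordinates, each with $d$ regression coefficients to learn. The certificate only has to isolate these coordinates. At constant accuracy, certifying costs about $d+\Delta^2$ samples and learning costs about $d+d\Delta$. This gap gives a square-root recursion of the kind seen in batched bandits [PRCS16]. The $\ell_1$-constrained least squares step follows [BCGG25a], and checking an estimate on fresh data is as in [CEGN15].

**Lower bound.** The closest earlier lower bounds concern tolerant testing and sparsity testing [CV19, CJKL22, KMWB25]. They construct a hard pair of priors for one given sample size. A multi-round learner chooses its sample sizes after seeing data, so we need a single hard prior that imitates good advice *at every sample size at once*.

We match characteristic functions at low frequencies, as Cai and Jin [CJ10] do for a pair of priors. The triangle wave is a classical source of such matches [Fel71, §XV.2]. We integrate it twice to obtain compound Poisson laws whose low frequencies depend on only two numbers. This lets us move variance to successively finer scales while keeping all the earlier matches exact.

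**Outline of the paper.** Section 2 collects standard facts, and Section 3 turns tests into multi-round learners. Sections 4 and 5 construct the tests for the two settings. Section 6 proves the lower bounds.

## 2 Preliminaries

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. For an index set $G$, we write $x_G$ for a subvector and $A_G$ for a principal submatrix. After an affine transformation, we assume $\tilde\mu=0$ and $\tilde\Sigma=I$.

**Fact 4.** *We have $c\min\{1,\|\theta-\theta'\|_2\}\le d_{TV}(N(\theta,I),N(\theta',I))\le\|\theta-\theta'\|_2/2$. If $\|A-I\|_F\le1/2$, then $d_{TV}(N(0,A),N(0,I))\le\|A-I\|_F/2$.*

**Fact 5** (Soft thresholding; see [DJ94]). *If $Y\sim N(\theta,1)$ and $\hat\theta=\mathrm{sign}(Y)(|Y|-\lambda)_+$, then $\mathbb E(\hat\theta-\theta)^2\le e^{-\lambda^2/2}+\min\{\theta^2,1+\lambda^2\}$.*

**Fact 6** (Tolerant covariance tester; [BCGG25a], using the statistic of [CM13]). *In dimension at most $d$, a polynomial-time test using $O(d\varepsilon^{-2}\log(2/\delta))$ samples from $N(0,A)$ distinguishes $\|A-I\|_F\le\varepsilon/2$ from $\|A-I\|_F\ge\varepsilon$ with error probability at most $\delta$.*

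**Fact 7** (Sparse Gilbert–Varshamov bound; see [RH23]). *For integers $1\le s\le m/8$, there are at least $\exp(cs\log(em/s))$ vectors in $\{0,1\}^m$ of weight $s$ with pairwise Hamming distance at least $s/2$.*

To bound overheads we need an explicit benchmark. With $s=\min\{d,\Delta^2/\varepsilon^2\}$, define
$$F(\Delta)=\begin{cases}\varepsilon^{-2}\big(\sqrt d+s\log(ed/s)\big)&\text{(identity covariance)},\\[2pt] \varepsilon^{-2}\min\{d^2,\ d+d\Delta+\Delta^2/\varepsilon^2\}&\text{(general covariance)}.\end{cases}$$

**Lemma 8.** *In both settings, $\mathrm{OPT}(\Delta)\ge cF(\Delta)$.*

The proof, in Section 6.2, uses standard testing and packing arguments.

## 3 Scheduling tests into rounds

Let $h=\lceil\log_2D\rceil$.

**Definition 9** (Ladder). A ladder of height $J\le h$ has radii $b_0\le\dots\le b_{J-1}<b_J=\infty$, budgets $\ell_0,\dots,\ell_J$, and one-round procedures $\mathrm{Finish}_0,\dots,\mathrm{Finish}_J$.

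For $i<J$ and $1\le w\le h$, it also has a procedure $\mathrm{Test}_i(w)$. This draws a fixed number $t_i(w)$ of samples, and either rejects or accepts with a certificate. Each certificate is either *good* or *bad* for the unknown distribution.

Write $i(\Delta)=\min\{i:b_i\ge\Delta\}$, $u_i=\sum_{j\le i}t_j(j+1)$ and $t_J(w)=\ell_J$. We require:

- **(L1)** If the advice error is at most $b_i$, then $\mathrm{Test}_i(w)$ accepts with probability at least $9/10$.
- **(L2)** On every instance, it accepts with a bad certificate with probability at most $1/(100w^2)$.
- **(L3)** $\mathrm{Finish}_i$ uses at most $\ell_i$ fresh samples. Given a good certificate, it has TV error at most $\varepsilon$ with probability at least $9/10$. $\mathrm{Finish}_J$ needs no certificate.
- **(L4)** $u_i\le\ell_i\le\ell_{i+1}\le4\ell_i$ for $i<J$.
- **(L5)** If $i\le i(\Delta)$, then $\ell_i=\tilde O(F(\Delta))$ and $t_i(h)=\tilde O(T(\Delta))$.

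**Algorithm 1: LookAhead$(R)$, for $R\ge1$.**

1. Set $i=0$.
2. If $R\ell_i\ge\ell_J$, return the output of $\mathrm{Finish}_J$.
3. Let $j$ be the largest index below $J$ with $u_j\le R\ell_i$. In one round, run $\mathrm{Test}_i(i+1),\dots,\mathrm{Test}_j(j+1)$ on independent samples.
4. If some test accepts, return the output of the finisher at the lowest accepting level. Otherwise set $i=j+1$ and go to Step 2.

By (L4), $j\ge i$ in Step 3. Let $0=i_1<i_2<\cdots$ be the values of $i$ when all tests reject. This sequence is deterministic. If Step 2 applies at $i_r$, the algorithm always uses at most $r$ rounds.

**Lemma 10.** *LookAhead$(R)$ is a learner with $\mathrm{cost}(\Delta)\le4R\ell_{i(\Delta)}$.*

*Proof.* Its failure probability is at most $1/10+\sum_{w\ge1}1/(100w^2)<1/3$.

Imagine running all the tests. Let $\hat\imath$ be the first accepting level, or $J$ if there is none. The current level always satisfies $i\le\hat\imath$. So the tests actually run use at most $R\ell_{\hat\imath}$ samples in total, and so does the finisher.

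If the advice error is at most $\Delta$, then (L1) and independence give $\Pr[\hat\imath\ge i(\Delta)+k]\le10^{-k}$. By (L4),
$$\mathbb E\ell_{\hat\imath}\le\ell_{i(\Delta)}\sum_{k\ge0}(4/10)^k\le2\ell_{i(\Delta)}.\qquad\square$$

Once a ladder has been constructed, taking $R=1$ and applying Lemma 8 gives
$$\mathrm{OPT}=\tilde\Theta(F).\tag{1}$$

*Proof of Theorem 3(1), given a ladder.* Test a level by running $h$ independent copies of $\mathrm{Test}_i(h)$. In round $q<r$, test all untested levels $i\le\min\{i(\Delta_q),J-1\}$. After the first round with an acceptance, run the finisher at the lowest accepting level. If round $r$ is reached without an acceptance, run $\mathrm{Finish}_J$.

The failure probability is at most $1/10+Jh/(100h^2)<1/3$. By (L5), the sample count never exceeds $\tilde O(D/\varepsilon^2)$.

Let $\Delta_{q-1}\le\Delta<\Delta_q$. If $i(\Delta_q)=J$, then (L5) bounds the entire sample count by $\tilde O(T(\Delta_q))$. Otherwise $q<r$. With probability at least $1-10^{-h}\ge1-1/D$, a level at most $i(\Delta)$ then accepts by round $q$, and the sample count is at most $\tilde O(T(\Delta_q))+\ell_{i(\Delta)}$. The remaining event contributes $\tilde O(\varepsilon^{-2})$ to the expectation. Now apply (L5) and Lemma 8. $\square$

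## 4 Identity covariance setting

Put $\alpha=\varepsilon/10$. For $1\le s\le d$, define
$$H_s=\sum_{j=1}^d\min\{s\mu_j^2/\alpha^2,\ 1\}.$$
The certificate at sparsity $s$ is the assertion $H_s\le20s$. It is good if it is true.

**Lemma 11.** *For $1\le w\le h$, there is a test using $O((s+w\sqrt d)/\varepsilon^2)$ samples that accepts if $\|\mu\|_1\le\alpha\sqrt s$ and rejects if $H_s>20s$, each with error probability at most $1/(100w^2)$. If $H_s\le20s$, then $O(s\log(ed/s)/\varepsilon^2)$ samples suffice to reach TV error $\varepsilon$ with probability $9/10$.*

*Proof.* Let $\bar x$ be the mean of $n=\lceil(s+Cw\sqrt d)/\alpha^2\rceil$ samples. Put $m=n\alpha^2$ and $\gamma=s/m\le1$. Then $Y=\sqrt s\,\bar x/\alpha$ has law $N(\theta,\gamma I)$, where $\theta=\sqrt s\,\mu/\alpha$. Accept if
$$Z:=\sum_j\left(1-\sqrt{1+\gamma}\,e^{-Y_j^2/2}\right)\le2s.$$
A Gaussian integral gives $\mathbb EZ=\sum_j\big(1-e^{-\theta_j^2/(2+2\gamma)}\big)\in[H_s/5,H_s]$. The Gaussian Poincaré inequality gives
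$$\operatorname{Var}Z\le\gamma(1+\gamma)\sum_j\mathbb E\big[Y_j^2e^{-Y_j^2}\big]\le2\gamma(H_s+d\gamma).$$

If $\|\mu\|_1\le\alpha\sqrt s$, then $H_s\le\|\theta\|_1\le s$. Chebyshev's inequality bounds the rejection probability by $2/m+2d/m^2$. If $H_s>20s$, then $\mathbb EZ-2s\ge H_s/10$, and the acceptance probability is at most $10/m+d/(2m^2)$. Since $m\ge Cw\sqrt d$ and $w\le\sqrt d$, both bounds are at most $1/(100w^2)$ for large $C$.

To learn, take $n=\lceil3s\log(ed/s)/\alpha^2\rceil$ fresh samples. Soft threshold their mean at $\lambda/\sqrt n$, where $\lambda^2=2\log(ed/s)$. Since $(1+\lambda^2)/n\le\alpha^2/s$, Fact 5 gives
$$\mathbb E\|\hat\mu-\mu\|_2^2\le\frac{s}{en}+\frac{\alpha^2H_s}{s}\le21\alpha^2.$$
Thus $\|\hat\mu-\mu\|_2\le2\varepsilon$ with probability at least $1-21/400$. Apply Fact 4. $\square$

**The ladder.** Let $J=\lceil\frac12\log_2d\rceil$. At level $i<J$, use Lemma 11 with
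$$s_i=\frac{2^i\sqrt d}{J-i},\qquad b_i=\alpha\sqrt{s_i}.$$
Let $\mathrm{Finish}_J$ use the empirical mean, and put $\ell_i=C_12^i\sqrt d/\varepsilon^2$. We have
$$(J-i)/2\le\log(ed/s_i)\le2(J-i),\tag{2}$$
so (L1)–(L3) hold for a large constant $C_1$. Since $s_{i+1}\ge2s_i$, a large $C_1$ also ensures
$$u_i\le\frac{\ell_i}{4}\left(\frac1{J-i}+\frac{(i+1)^2}{2^i}\right)\le\ell_i,\tag{3}$$
which gives (L4).

If $1\le i\le i(\Delta)$, then $\min\{d,\Delta^2/\varepsilon^2\}\ge s_{i-1}/100$, so (2) gives $\ell_i=O(F(\Delta))$. This bound also holds for $i=0$. Since $t_i(h)=\tilde O(\ell_i)$ and $F=\tilde O(T)$ in this setting, (L5) follows.

*Proof of the upper bounds in Theorem 1.* By Lemmas 8 and 10, LookAhead$(R)$ has overhead $O(R)$.

First take $R=2^{\lceil J/r\rceil}\le4d^{1/(2r)}$. By (L4), each testing round advances $i$ by at least $\lceil J/r\rceil$. Step 2 applies as soon as $i+\lceil J/r\rceil\ge J$, so there are at most $r$ rounds.

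Now take $R=1$. Suppose $3\log_2J\le i\le J-2\sqrt J$, and let $j=i+\lfloor\frac12\log_2J\rfloor$. Then $\ell_j\le\sqrt J\,\ell_i$ and $J-j\ge\sqrt J$. By (3),
$$u_j\le\frac{\sqrt J\,\ell_i}{4}\left(\frac1{\sqrt J}+\frac1J\right)\le\ell_i.$$
Such a round advances $i$ by at least $\frac12\log_2J$, and every other round advances it by at least one. The number of rounds is $O(\log J+\sqrt J+J/\log J)=O(\log d/\log\log d)$. $\square$

## 5 General covariance setting

### 5.1 The tests and finishers

Let $J=\lceil\log_2d\rceil$ and $b_i=2^i\varepsilon$ for $i<J$. A certificate is a set $G\subseteq[d]$ with a positive definite matrix $M$. It is good if $\|M^{-1/2}\Sigma_GM^{-1/2}-I\|_F\le\varepsilon$.

**Algorithm 2: $\mathrm{Test}_i(w)$.**

1. Let $S$ be the empirical second-moment matrix of $n=\lceil C_2(d+4^i(J+1-i))/\varepsilon^2\rceil$ samples. Let $U=\{j:S_{jj}\le3\}$. Reject if $|U|<d-b_i$.
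2. Let $\hat E$ be the Frobenius projection of $S_U-I$ onto $\{A:\|A\|_1\le b_i\}$.
3. Let $G=\{j\in U:\sum_k|\hat E_{jk}|\le1/2\}$ and $M=I+\hat E_G$.
4. Apply Fact 6 to fresh samples $M^{-1/2}x_G$, with $\delta=1/(100w^2)$. If it reports closeness, or if $G$ is empty, accept with certificate $(G,M)$. Otherwise reject.

The projection is unique, so $\hat E$ is symmetric. Gershgorin's theorem gives $M\succeq I/2$. Step 3 removes at most $2b_i$ coordinates, so every certificate has $d-|G|\le3b_i$.

**Lemma 12.** *For a large constant $C_2$, Algorithm 2 satisfies (L1) and (L2).*

*Proof.* Fact 6 gives (L2). For (L1), let $E=\Sigma-I$ and assume $\|E\|_1\le b_i$.

With probability at least $1-2de^{-cn}\ge0.99$, all ratios $S_{jj}/\Sigma_{jj}$ lie in $[3/4,3/2]$. On this event, $U\subseteq U_0:=\{j:\Sigma_{jj}\le4\}$. Also, each $j\notin U$ has $E_{jj}>1$, so Step 1 does not reject.

Put $W=S-\Sigma$, $V=\hat E-E_U$, $\lambda=\varepsilon^2/(128b_i)$, and
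$$\xi^2=\sum_{j,k\in U_0}(|W_{jk}|-\lambda)_+^2.$$
Since $E_U$ is feasible in Step 2, the projection inequality gives
$$\|V\|_F^2\le\langle W_U,V\rangle\le2\lambda b_i+\xi\|V\|_F.$$
Hence $\|V\|_F^2\le4\lambda b_i+\xi^2=\varepsilon^2/32+\xi^2$.

For $j,k$ in the deterministic set $U_0$, the entry $W_{jk}$ is an average of $n$ independent centered variables with bounded subexponential norm. So $\mathbb EW_{jk}^4\le C/n^2$. As $\lambda\le1$, Bernstein's inequality gives $\Pr[|W_{jk}|>\lambda]\le2e^{-cn\lambda^2}$. By Cauchy–Schwarz and $n\lambda^2\ge C_2(J+1-i)/128^2$, a large $C_2$ yields
$$\mathbb E\xi^2\le\frac{Cd^2}{n}e^{-cn\lambda^2}\le\frac{Cd^2\,4^{i-J}}{n}\le\frac{C\varepsilon^2}{C_2}.$$

Thus $\xi^2\le\varepsilon^2/32$ with probability at least $0.99$. On both events, $\|M-\Sigma_G\|_F\le\varepsilon/4$, and so $\|M^{-1/2}\Sigma_GM^{-1/2}-I\|_F\le\varepsilon/2$. Step 4 then accepts with probability at least $0.99$. $\square$

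**Lemma 13.** *Given a good certificate with $k=d-|G|$, $O(kd/\varepsilon^2)$ fresh samples suffice to reach TV error $\varepsilon$ with probability $9/10$.*

*Proof.* If $k=0$, output $N(0,M)$. Otherwise write $x_{G^c}=Bx_G+\Gamma^{1/2}z$, where $z$ is standard Gaussian and independent of $x_G$.

From $n=\lceil Ckd/\varepsilon^2\rceil$ samples, compute the least squares estimate $\hat B$ and the residual covariance $\hat\Gamma$, with divisor $n-|G|$. Output the Gaussian with marginal $N(0,M)$ on $G$ and conditional law $N(\hat Bx_G,\hat\Gamma)$ on $G^c$.

The standard Wishart moment formulas give
$$\mathbb E\|\Gamma^{-1/2}(\hat B-B)\Sigma_G^{1/2}\|_F^2=\frac{k|G|}{n-|G|-1},\qquad\mathbb E\|\Gamma^{-1/2}\hat\Gamma\Gamma^{-1/2}-I\|_F^2=\frac{k(k+1)}{n-|G|}.$$
Both norms are therefore at most $\varepsilon/2$ with probability $9/10$. Starting from the true law, replace $B$, then $\Gamma$, then $\Sigma_G$ by its estimate. By Fact 4, the three replacements cost at most $\varepsilon/4$, $\varepsilon/4$ and $\varepsilon/2$ in TV distance. $\square$

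**The ladder.** Use Lemma 13 for the finishers, with $G=\emptyset$ at level $J$. Put
$$\tau_i=(i+1)^2d+4^i(J+1-i),\qquad\ell_i=C_3\varepsilon^{-2}(\tau_i+\varepsilon d2^i).$$
The numbers $4^i(J+1-i)$ grow by a factor between 2 and 4 at each step. For large $C_3$ we therefore have $u_i\le C_3\varepsilon^{-2}\tau_i$, and (L3) and (L4) hold.

Moreover, $\tau_i\le(J+1)^2(d+4^i)$, and $2^i\le2\min\{d,\Delta/\varepsilon\}$ whenever $1\le i\le i(\Delta)$. This gives (L5).

### 5.2 Counting the rounds

Let $\phi(y)=\max\{y,\varepsilon d\sqrt y\}$.

**Lemma 14.** *For $R\ge1$, define $y_1=Rd$ and $y_{q+1}=R\phi(y_q)$. Then $y_r\ge d^2$ if and only if $R\ge\rho_r$. Moreover,*
$$d^{1/(2^r-1)}\le\rho_r\le\varepsilon^{-1}d^{1/(2^r-1)}.$$

*Proof.* Using the square-root branch of $\phi$ for the first $k$ steps and the linear branch for the other $r-1-k$ steps produces
$$z_k=(\varepsilon d)^2\,R^{\,r+1-k-2^{-k}}\,(\varepsilon^2d)^{-2^{-k}}.$$
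Both branches are increasing, so $y_r\ge z_k$ for every $k$. The sequence $y_q$ is nondecreasing, so equality holds for some $k$. Solving $z_k\ge d^2$ for $R$ proves the first claim.

For the bounds on $\rho_r$, use $2^k(r+1-k)\le2^r$, which is an equality at $k=r-1$. $\square$

*Proof of the upper bounds in Theorem 2.*

**A given number of rounds.** Run LookAhead with $R=2(J+1)^2\rho_r$. Its overhead is $\tilde O(\rho_r)$ by Lemmas 8 and 10.

Let $y_q$ be the sequence of Lemma 14 with multiplier $\rho_r$, and let $x_q=\varepsilon^2\ell_{i_q}/C_3$. We claim that $\rho_rx_q\ge y_q$ whenever $i_q$ is defined and less than $J$. This holds for $q=1$.

Suppose it holds for $q$, and let $i=i_{q+1}<J$. Maximality in Step 3 of Algorithm 1 gives $\tau_i>Rx_q\ge2(J+1)^2y_q$, so $d+4^i>2y_q$. Since $y_q\ge d$, we get $4^i>y_q$. Hence $x_{q+1}\ge\phi(4^i)\ge\phi(y_q)$, which proves the claim.

If $i_r$ is defined, then either $i_r=J$ or $Rx_r\ge2(J+1)^2d^2\ge\varepsilon^2\ell_J/C_3$. In both cases Step 2 applies, so there are at most $r$ rounds.

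**Constant overhead.** Since $2^i(J+1-i)\le2^J\le2d$, we have $\ell_i=O_\varepsilon(d2^i)$. Thus $\ell_{i(\Delta)}=O_\varepsilon(F(\Delta))$.

Take $R=C_4/\varepsilon$ with $C_4$ large, which gives overhead $O_\varepsilon(1)$. A testing round that starts at level $i$ reaches every level $j<J$ with $\tau_j\le C_4d2^i$.

While $2^i<(J+1)^2$, this includes $j=2i$. So $i+1$ at least doubles in each round, and this phase lasts $O(\log\log J)$ rounds.

Afterwards, write $g=J-i$ and take $j=J-\lceil(g+\log_2(g+1))/2\rceil$. Then $(j+1)^2d\le d2^i$ and $4^j(J+1-j)\le2^{J+i}\le2d2^i$, so level $j$ is reached. The next value of $g$ is therefore at most
$$\frac{g+\log_2(g+1)}2.$$
After $\lceil\log_2J\rceil$ such rounds, $g\le\log_2(J+1)+1$. The displayed quantity is at most $3g/4$ for $g\ge6$, so $O(\log\log J)$ further rounds give $g\le6$. Then $\ell_J\le4^6\ell_i$, and Step 2 applies. The total is $\log_2J+O(\log\log J)$ rounds. $\square$

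## 6 Lower bounds

### 6.1 Reducing both settings to mean estimation

A *$\beta$-estimator* in dimension $m$ draws samples from $N(\theta,I_m)$. For every $\theta\in\mathbb R^m$, it must return $\hat\theta$ with $\|\hat\theta-\theta\|_2\le\beta$ with probability at least $2/3$. Let $n(\theta)$ be its expected sample count.

We fix $\beta=C_0\varepsilon$ for a large absolute constant $C_0$, and take $\varepsilon$ small enough that $\beta\le1/36$.

Let $p=\lfloor d/2\rfloor$, and fix $1\le k\le p$ and $0<\gamma\le1$. For $B\in\mathbb R^{k\times p}$, let $Q_B$ be the law of
$$\big(x,\ \gamma(Bx+z),\ z'\big)\in\mathbb R^p\times\mathbb R^k\times\mathbb R^{d-p-k},$$
where $x,z,z'$ are independent standard Gaussians. If $B_1,\dots,B_p$ are the columns of $B$, the advice error of $Q_B$ satisfies
$$\mathrm{err}(B)\le2\gamma\|B\|_1+\gamma^2\sum_l\|B_l\|_1^2+(1-\gamma^2)k.\tag{4}$$

**Lemma 15.** *A learner $\mathcal A$ yields a $\beta$-estimator with no more rounds:*

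1. *In the identity covariance setting, the dimension is $d$ and $n(\theta)\le\mathrm{cost}_{\mathcal A}(\|\theta\|_1)$.*
2. *In the general covariance setting, for any $k$ and $\gamma$, the dimension is $kp$ and $n(B)\le C(\mathrm{cost}_{\mathcal A}(\mathrm{err}(B))+d)$.*

*Proof.* For any matrix $A$ and standard Gaussian $x$, the Paley–Zygmund inequality gives $\Pr[\|Ax\|_2^2\ge\|A\|_F^2/2]\ge1/12$. Conditioning on $x$ and using Fact 4, we obtain
$$d_{TV}(Q_B,Q_{B'})\ge c\min\{1,\|B-B'\|_F\}.$$
In either setting, return the first parameter in a fixed countable dense set whose law is within $2\varepsilon$ of the learner's output, or zero if there is none. When the learner succeeds, this parameter is within $\beta$ of the truth, for large $C_0$.

It remains to simulate $Q_B$ from samples of $N(B,I_{kp})$. We do this in blocks of $p$ samples. Draw standard Gaussian matrices $X\in\mathbb R^{p\times p}$ and $Z\in\mathbb R^{k\times p}$. Let $\bar B$ be the average of $a=\lceil\|X\|_{\mathrm{op}}^2\rceil$ fresh samples, and set
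$$Y=\bar BX+Z(I-X^\top X/a)^{1/2}.$$
Given $X$, the rows of $Y-BX$ are independent standard Gaussians. So the columns of $X$ and $\gamma Y$, padded with independent Gaussians, are $p$ independent samples from $Q_B$.

All blocks needed for a round can be requested together, and unused samples are kept for later rounds. Whether a block is needed depends only on earlier blocks and the learner's coins. Since $\mathbb Ea\le Cp$, simulating a learner that draws $N$ samples takes at most $Cp\,\mathbb E\lceil N/p\rceil$ samples in expectation. $\square$

### 6.2 The benchmark

*Proof of Lemma 8.* We use two properties of a $\beta$-estimator in dimension $m\ge p$.

**(a) We have $n(0)\ge c\sqrt m/\beta^2$.** Let $N=\lfloor20n(0)\rfloor$. Consider the event that the estimator uses at most $N$ samples and returns a vector of norm at most $\beta$. It has probability above $0.6$ at $\theta=0$, and at most $1/3$ whenever $\|\theta\|_2=3\beta$.

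Draw $\theta$ uniformly from $\{\pm3\beta/\sqrt m\}^m$. The $\chi^2$ divergence of the resulting law of $N$ samples from their law at zero is
$$\cosh(9N\beta^2/m)^m-1\le e^{81N^2\beta^4/(2m)}-1.$$
The event above forces this divergence to be at least $1/4$, which proves (a).

**(b) Fix any $m'\ge p$ coordinates and an integer $1\le s\le m'/8$. Some $\theta$ supported on them, with $s$ nonzero entries all equal to $4\beta/\sqrt s$, has $n(\theta)\ge cs\log(em'/s)/\beta^2$.** Rescale the vectors of Fact 7. They then have norm $4\beta$ and pairwise distances above $2\beta$. Truncated at twenty times its largest expected sample count on this family, the estimator identifies each member with probability above $0.6$. One sample has KL divergence $8\beta^2$ from $N(0,I)$, so Fano's inequality proves (b).

In the identity covariance setting, apply (a), and apply (b) with $m'=d$ and $s=\lfloor c\min\{d,\Delta^2/\varepsilon^2\}\rfloor$. For small $c$, the vectors in (b) have $\ell_1$ norm $4\beta\sqrt s\le\Delta$. If $s=0$, then (a) suffices.

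In the general covariance setting, first take $k=p$ and $\gamma=1$. Since $\varepsilon$ is small, (a) and Lemma 15 give $\mathrm{cost}_{\mathcal A}(0)\ge cd/\varepsilon^2$. The additive $d$ in Lemma 15 can therefore be dropped from now on.

Next let $s=\lfloor c\min\{d^2,\Delta^2/\varepsilon^2\}\rfloor$. If $s<p$, the bound just proved covers this term. Otherwise apply (b) to $8s$ positions, with at most $9s/p$ of them in each column. Each column has $\ell_1$ norm at most $36\beta\le1$. By (4), $\mathrm{err}(B)\le3\|B\|_1=12\beta\sqrt s\le\Delta$. Hence $\mathrm{cost}_{\mathcal A}(\Delta)\ge cs/\varepsilon^2$.

Finally, for $\Delta\ge2$, take $k=\min\{p,\lfloor\Delta/2\rfloor\}$. Choose $\gamma$ so small that (4) is at most $k+1\le\Delta$ whenever $\|B\|_F\le4\beta$. Applying (b) with $m'=kp$ and $s=\lfloor kp/8\rfloor$ gives $\mathrm{cost}_{\mathcal A}(\Delta)\ge c\min\{d^2,d\Delta\}/\varepsilon^2$. The three bounds together prove the lemma. $\square$

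### 6.3 One prior that imitates good advice at every scale

For large $m$, put $L=\lceil\log_2m\rceil$, $K=L+1$, $v=64\beta^2/m$, and
$$n_*=\left\lfloor\frac m{16\beta^2}\right\rfloor,\qquad n_j=\min\left\{n_*,\ \left\lfloor\frac{4^j}{\beta^2K^2\log m}\right\rfloor\right\}\quad(0\le j\le L).$$
Note that $n_L=n_*$. Sampling *under a prior* means drawing $\theta$ once from the prior and then sampling from $N(\theta,I_m)$.

**Lemma 16.** *There are priors $\Pi_0,\dots,\Pi_L,\Pi_*$ on $\mathbb R^m$, each with i.i.d. centered coordinates of variance $v$, such that:*

1. *$\mathbb E_{\Pi_j}\|\theta\|_1\le64\beta2^j$.*
2. *The laws of the first $n_j$ samples under $\Pi_j$ and $\Pi_*$ are within TV distance $6/m$.*
3. *Under $\Pi_*$, any estimate based on $n_*$ samples is within $\beta$ of $\theta$ with probability at most $1/20$.*

*Proof.*

**Building blocks.** Define $\psi_0(t)=t^2/2$. For $a>0$, define
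$$\psi_a(t)=\frac8{\pi^2a^2}\sum_{k=1,3,5,\dots}\frac{1-\cos(kat)}{k^4}.$$
For $w>0$, the function $e^{-w\psi_a}$ is the characteristic function of a symmetric compound Poisson variable. Its jumps of absolute size $ka$ occur at rate $8w/(\pi^2a^2k^4)$. Since $\sum_{k\text{ odd}}k^{-2}=\pi^2/8$, this variable has variance $w$ and expected absolute value at most $w/a$.

The Fourier series of the triangle wave gives $\psi_a''(t)=1-2a|t|/\pi$ when $a|t|\le\pi$. Integrating twice,
$$\psi_a(t)=\frac{t^2}2-\frac{a|t|^3}{3\pi}\qquad\text{whenever }a|t|\le\pi.\tag{5}$$
The right side is affine in $a$, and the identity also holds at $a=0$.

For a finitely supported positive measure $\nu$ on $[0,\infty)$, let $P_\nu$ be the law with characteristic function $\exp(-\int\psi_a\,d\nu(a))$. It is a convolution of the building blocks, and its variance is the total mass of $\nu$. An atom of $\nu$ at zero contributes a Gaussian summand.

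**The priors.** Let $a_j=2^{-j}\beta$, $\eta=1/(2K-1)$ and $v_j=(1-\eta)^jv$. Define the positive measures
$$\nu_j=\sum_{i<j}\eta v_i\,\delta_{Ka_i}+v_j\,\delta_{a_j},\qquad\nu_*=\nu_L+v_L\left(\tfrac12\delta_0+\tfrac12\delta_{2a_L}-\delta_{a_L}\right).$$
Set $\Pi_j=P_{\nu_j}^{\otimes m}$ and $\Pi_*=P_{\nu_*}^{\otimes m}$.

Passing from $\nu_j$ to $\nu_{j+1}$ splits the atom at $a_j$ between $Ka_j$ and $a_j/2$. This preserves its mass. It also preserves its first moment, because $\eta K+(1-\eta)/2=1$. The final split, from $\nu_L$ to $\nu_*$, has the same two properties.

So all these measures have mass $v$, and $\nu_*-\nu_j$ is supported on $[0,Ka_j]$ with zero mass and zero first moment. By (5),
$$P_{\nu_j}\text{ and }P_{\nu_*}\text{ have equal characteristic functions on }|t|\le\pi/(Ka_j).\tag{6}$$

**Property 1.** The measure $\nu_j$ is supported on $[a_j,\infty)$. Hence $\mathbb E_{\Pi_j}\|\theta\|_1\le mv/a_j=64\beta2^j$.

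**Property 2.** We may assume $n=n_j\ge1$. The scaled sample mean is sufficient, so it is enough to compare its two laws. Its coordinates are i.i.d. copies of $\sqrt n\,\theta_1+Z$, with $Z\sim N(0,1)$.

By (6), the two characteristic functions of one coordinate agree on $[-\omega,\omega]$, where
$$\omega=\frac\pi{Ka_j\sqrt n}\ge\pi\sqrt{\log m}.$$
Both are bounded in absolute value by $e^{-t^2/2}$. By Fourier inversion, the two densities differ everywhere by at most
$$\frac1\pi\int_{|t|>\omega}e^{-t^2/2}\,dt\le m^{-4}.$$
Both laws have second moment $1+nv\le5$, so each has mass at most $5/m^2$ outside $[-m,m]$. Their TV distance is at most $m^{-3}+5/m^2\le6/m^2$. Summing over the $m$ coordinates proves the property.

**Property 3.** We have $v_L\ge(1-L\eta)v\ge v/2$. Under $\Pi_*$, the vector $\theta$ therefore has an independent Gaussian summand with variance $v_L/2\ge16\beta^2/m$ per coordinate.

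Reveal all the other summands. Given these and $n_*$ samples, the posterior of $\theta$ is a spherical Gaussian with variance at least
$$\left(\frac m{16\beta^2}+n_*\right)^{-1}\ge\frac{8\beta^2}m$$
per coordinate. A ball of radius $\beta$ has the most posterior mass when it is centered at the posterior mean. That mass is at most $\Pr[\chi_m^2\le m/8]\le1/20$. $\square$

### 6.4 From the priors to rounds

*Proof of Theorem 3(2).* Apply Lemma 15 to an $r$-round learner $\mathcal A$, taking $k=p$ and $\gamma=1$ in the general covariance setting. We obtain an $r$-round $\beta$-estimator in dimension $m=\Theta(D)$ with
$$n(\theta)\le f(\mathrm{err}(\theta)),\qquad f=C\cdot\mathrm{cost}_{\mathcal A}.$$
Here $\mathrm{err}(\theta)=\|\theta\|_1$ in the identity covariance setting, and $\mathrm{err}(0)=0$ in both settings.

**Advice error under the priors.** In both settings, $\mathbb E_{\Pi_j}\mathrm{err}\le256\beta2^j$. For the mean, this follows from Property 1 of Lemma 16. For the covariance, combine that property with (4) and
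$$\mathbb E\sum_l\|B_l\|_1^2\le p^2v+p^3(\mathbb E|B_{11}|)^2\le64\beta^2+8\beta\,\mathbb E\|B\|_1,$$
where we used $\mathbb E|B_{11}|\le\sqrt v=8\beta/p$.

Put $\kappa_j=2560K\beta2^j$, and let $N$ be the estimator's total sample count. Applying Markov's inequality first to the advice error and then to $N$ gives
$$\Pr_{\Pi_j}\big[N>10Kf(\kappa_j)\big]\le\frac1{5K}.\tag{7}$$

**Transferring the bounds to $\Pi_*$.** Let $0=N_0\le N_1\le\dots\le N_r=N$ be the cumulative batch sizes, with empty batches after termination. Define
$$O_j=\max\{N_{q+1}:\ 0\le q<r,\ N_q\le n_j\}.$$
A batch's size is chosen before its samples are seen. So $O_j$ is a function of the coins and the first $n_j$ samples, even when $O_j>n_j$. Also $O_j\le N$. By (7) and Property 2,
$$\Pr_{\Pi_*}\big[O_j>10Kf(\kappa_j)\text{ for some }j\big]\le\frac15+\frac{6K}m.$$

The law of $N_1$ does not depend on $\theta$, so $\Pr[N_1>10Kf(0)]\le1/10$. By correctness and Property 3, $\Pr_{\Pi_*}[N>n_*]\ge2/3-1/20$. For large $m$, there is therefore a run in which
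$$N>n_*,\qquad N_1\le10Kf(0),\qquad O_j\le10Kf(\kappa_j)\ \text{ for all }j.$$
Fix such a run.

**The grid.** Let $q^*$ be the first index with $N_{q^*}>n_*$. For $1\le q<q^*$, let $j(q)$ be the least $j$ with $N_q\le n_j$, and set $\Delta_q=\kappa_{j(q)}$. Set $\Delta_0=0$, and $\Delta_q=\infty$ for $q\ge q^*$. Since $N_{q+1}\le O_{j(q)}$,
$$N_q\le10Kf(\Delta_{q-1})\qquad(1\le q\le q^*).\tag{8}$$

For $1\le q<q^*$, minimality of $j(q)$ gives $4^{j(q)}\le1+4\beta^2K^2N_q\log m$. Hence
$$T(\Delta_q)\le C\big(T(0)+K^5N_q\big).$$
This also holds for $q=q^*$, because $N_{q^*}\ge cD/\varepsilon^2$. Lemma 8 gives $T(0)\le Cf(0)$. Combining these bounds with (8),
$$T(\Delta_q)\le CK^6\,\mathrm{cost}_{\mathcal A}(\Delta_{q-1})\qquad(1\le q\le q^*).\tag{9}$$
The function $\mathrm{cost}_{\mathcal A}$ is nondecreasing and is at least $\mathrm{OPT}$, so the theorem follows. $\square$

*Proof of the lower bounds in Theorems 1 and 2.* Suppose $\mathcal A$ has $r$ rounds and overhead $R$. Take the grid above, and let $R'=R\log^Cd$ for a sufficiently large absolute constant $C$.

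In the identity covariance setting, $F=\tilde O(T)$. By (1) and (9), $T(\Delta_q)\le R'\,T(\Delta_{q-1})$ for $q\le q^*$, and this is trivial for $q>q^*$. Multiplying over $q$,
$$(R')^r\ge T(\infty)/T(0)=\sqrt d.$$
So $R=\tilde\Omega(d^{1/(2r)})$. If $R$ is polylogarithmic, then $r=\Omega(\log d/\log\log d)$.

In the general covariance setting, $\varepsilon^2F(0)=d$ and $\varepsilon^2F(\Delta)\le2\phi(\varepsilon^2T(\Delta))$. By (1) and (9), the numbers $x_q=\varepsilon^2T(\Delta_q)$ satisfy
$$x_1\le R'd,\qquad x_{q+1}\le R'\phi(x_q),\qquad x_r=d^2.$$
Since $\phi$ is increasing, Lemma 14 gives $R'\ge\rho_r\ge d^{1/(2^r-1)}$. If $R$ is polylogarithmic, then $2^r=\Omega(\log d/\log\log d)$. That is, $r\ge\log_2\log d-O(\log\log\log d)$. $\square$
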